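# A stochastic secant cutting-plane method with near-optimal complexity for convex minimization with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many evaluations of single constraints are needed to solve a smooth convex program with $m$ constraints that are quadratic, or polynomial of bounded degree. We propose a method, called SSCP, that turns gradient differences of uniformly sampled constraints into strongly amplified but valid cutting planes. It reaches objective error and average constraint violation at most $\epsilon$ after $\tilde{\mathcal O}(m+\sqrt{m/\epsilon})$ evaluations, without any constraint qualification or bound on the constraint gradients. Thus $m$ such constraints cost no more evaluations than an unconstrained sum of $m$ smooth functions. We prove a matching lower bound for all randomized algorithms. When the objective is strongly convex and Lagrange multipliers exist, the method converges linearly. The bound extends to analytic constraints and, with an extra factor $\epsilon^{-4/p}$, to all smooth convex constraints with bounded derivatives of order $p$.

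**MSC:** 90C25, 90C06, 90C60.

## 1. Introduction

This paper studies the number of function and gradient evaluations needed to solve the convex problem

$$F^*=\min_{x\in\mathcal Y\subseteq\mathbb R^n}F(x)\quad\text{subject to}\quad h_j(x)\le 0\quad\forall j=1:m. \tag{1}$$

Here $F$ and the $h_j$ are convex and smooth, $\mathcal Y$ is a known closed convex set, and $m$ is large. Each constraint evaluation is counted separately. Infeasibility is measured by the average violation

$$V(x)=\frac1m\sum_{j=1}^m[h_j(x)]_+ .$$

*Motivation.* Scenario approximations of robust programs [3] and model predictive control with ellipsoidal state constraints [15] lead to problems of the form (1), often quadratically constrained quadratic programs (QCQPs). One pass over their constraints is expensive, so it is natural to sample them.

For an average of $m$ smooth convex functions, the value of sampling is known. It reduces the number of evaluations from $m/\sqrt\epsilon$ to about $m+\sqrt{m/\epsilon}$, and no further [1, 17]. We ask whether the same gain is available for constraints. The difficulty is that the relevant average is now the Lagrangian, whose weights are unknown.

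*Related work.* We suppress the problem constants in this discussion. Methods that *sample one constraint per iteration* include random feasibility updates [11] and the primal-dual method of Xu [18]. Our starting point is the perturbed augmented Lagrangian method SGDPA of Singh and Necoara [15], which uses the criterion $V$ and is tested on QCQPs. Its stated complexity is $\tilde{\mathcal O}(\epsilon^{-2})$ for convex objectives and $\tilde{\mathcal O}(\epsilon^{-1})$ for strongly convex ones, when the dual iterates are assumed bounded. Without that assumption the exponents double. For strongly convex objectives, the hinge-proximal method of [14] uses $\mathcal O(m/\sqrt\epsilon)$ evaluations.

*Variance reduction* applies once $V$ is smoothed, and the method of [1] then gives $\tilde{\mathcal O}(m+\sqrt m/\epsilon)$. Bounds of order $\sqrt m/\epsilon$ have also been obtained for constraints that are themselves finite sums [8].

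Among *deterministic* methods, the constrained accelerated gradient method of Zhang and Lan [20] takes $\mathcal O(1/\sqrt\epsilon)$ iterations. Each iteration linearizes all the constraints, so the total is $\mathcal O(m/\sqrt\epsilon)$.

Methods for *minimizing a maximum* of $m$ functions also apply to (1), through bisection on the optimal value. They use $\tilde{\mathcal O}(m\epsilon^{-2/3}+\sqrt m/\epsilon)$ evaluations [4] or $\tilde{\mathcal O}(m\epsilon^{-1/3}+\epsilon^{-2})$ evaluations [5], and they control the largest violation. For that stronger criterion, about $m\epsilon^{-1/3}$ evaluations are necessary on general smooth functions [4].

At accuracy $\epsilon=1/m$, every upper bound above for convex objectives is at least of order $m^{3/2}$. We do not know of a better one for QCQPs in arbitrary dimension. The bound proved here is $\tilde{\mathcal O}(m)$.

*Contributions.* We introduce the *Stochastic Secant Cutting-Plane* (SSCP) method and prove the following results.

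(i) For a class of constraints containing all convex polynomials, a difference of two nearby gradients can be multiplied by a large factor and, after a computable shift, still give a valid cut. A small random batch of such cuts can then stand in for all the constraints. The resulting descent inequality (Lemma 3) holds for every bounded multiplier vector, and its smoothness constant is divided by $m$. The method has no dual iterates.

(ii) For a convex objective, polynomial constraints of bounded degree and a domain of diameter $R$, we obtain $F(x)\le F^*+\epsilon$ and $V(x)\le\epsilon$ after
$$\tilde{\mathcal O}\big(m+R\sqrt{mL/\epsilon}\big)$$
evaluations, where $L$ bounds the smoothness constants (Theorem 2). For strongly convex objectives we obtain an accelerated linear rate, without error bounds or second-order conditions (Corollary 1). Corollary 3 treats general constraints with bounded higher derivatives.

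(iii) Every randomized algorithm needs $\Omega(m+R\sqrt{mL/\epsilon})$ evaluations on QCQPs, even if it selects the constraints adaptively (Theorem 3).

These are bounds on evaluations. As in [20], each step solves an explicit convex subproblem with $\mathcal O(m)$ affine pieces, which costs much more arithmetic than a step of SGDPA.

Several ingredients are borrowed. Analyzing a primal method through the Lagrangian at a fixed optimal multiplier follows [20]. Sampled gradient differences come from [13], their use on nested time scales from [21], and their use inside prox-linear models from [19]. The outer loop is an accelerated proximal point scheme [7, 9]. The lower bound uses the Wishart technique of [2]. To our knowledge, the amplified cuts and Lemma 3 are new.

*Content.* Section 2 states the assumptions, and Section 3 constructs the cuts. Section 4 describes the method, which is analyzed in Section 5. Section 6 proves the lower bound.

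## 2. Notations and assumptions

We assume that (1) has a solution $x^*$, and we fix a starting point $x^0\in\mathcal Y$. We write $[a]_+=\max(a,0)$, and $\Pi_{\mathcal Y}$ for the projection onto $\mathcal Y$. For a differentiable function $f$, let
$$\ell_f(x;y)=f(y)+\langle\nabla f(y),x-y\rangle,\qquad D_f(x,y)=f(x)-\ell_f(x;y).$$
An *evaluation* returns the value and gradient of $F$, or of one $h_j$, at a point of $\mathcal Y$. The notation $\tilde{\mathcal O}$ hides absolute constants and polylogarithmic factors. Nothing depends on the dimension $n$.

**Assumption 1.** The function $F$ is convex, with $L_f$-Lipschitz gradient on $\mathcal Y$. Each $h_j$ is twice continuously differentiable near $\mathcal Y$, and $0\preceq\nabla^2h_j(x)\preceq L_hI$ on $\mathcal Y$, where $L_h>0$.

The next condition bounds the curvature at one end of a chord by the second difference along that chord. Lemma 1 gives examples.

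**Assumption 2.** There is a known $K\ge1$ such that each $h=h_j$ satisfies
$$\langle\nabla^2h(x)(z-x),z-x\rangle\le K\Big[h(x)+h(z)-2h\Big(\frac{x+z}2\Big)\Big]\qquad\forall x,z\in\mathcal Y. \tag{2}$$

The last assumption is used only in Corollaries 1 and 2. Its scaling of the multipliers is that of [15].

**Assumption 3.** There is $\lambda^*\in\mathbb R^m_+$ such that $F(x)+\frac1m\sum_j\lambda_j^*h_j(x)\ge F^*$ for all $x\in\mathcal Y$.

This follows from the KKT conditions. We also use the accuracy criterion of [15].**Definition 1.** A random point $x\in\mathcal Y$ is a *stochastic $\epsilon$-solution* of (1) if $\mathbb E|F(x)-F^*|\le\epsilon$ and $\mathbb E\,V(x)\le\epsilon$.

## 3. Secant cuts and their properties

We first show how broad Assumption 2 is. Inequality (2) is preserved, with the same $K$, by nonnegative combinations and by affine substitutions.

**Lemma 1.** *Let $h$ be a constraint as in Assumption 1.*

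*(a) If $Q\preceq\nabla^2h\preceq cQ$ on $\mathcal Y$ for some $Q\succeq0$ and $c\ge1$, then (2) holds with $K=4c$. In particular, $K=4$ for every convex quadratic.*

*(b) If $h$ is a polynomial of degree at most $p$, then (2) holds with $K=2p^4$.*

*(c) Let $\mathcal Y$ have diameter at most $R$. Suppose that, for some $p\ge3$, $h$ is of class $C^p$ and $|\nabla^ph(x)[u,\dots,u]|\le G\|u\|^p$ on $\mathcal Y$. Then, for every $\epsilon>0$, the function $\tilde h(x)=h(x)+\frac{\epsilon}{2R^2}(\|x-x^0\|^2-R^2)$ satisfies (2) with*
$$K=4p^4\max\Big\{1,\Big(\frac{8GR^p}{p!\,\epsilon}\Big)^{2/p}\Big\}.$$

*Proof:* Restrict the function under consideration to the segment $x+t(z-x)$, $t\in[0,1]$, and subtract its affine interpolant at the endpoints. Call the result $\varphi$. The left side of (2) is $\varphi''(0)$, and the bracket is
$$\Delta=-2\varphi(1/2)=\int_0^1\min(t,1-t)\,\varphi''(t)\,dt.$$
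This proves (a).

Since $\varphi$ is convex and vanishes at $0$ and $1$, we have $-\Delta\le\varphi\le0$. Markov's inequality [6] states that $\|T'\|_\infty\le(2p^2/\tau)\|T\|_\infty$ for a polynomial $T$ of degree at most $p$ on $[0,\tau]$. Suppose $T$ takes its values on $[0,\tau]$ in an interval of length $\Delta'$. Centering $T$ and applying the inequality twice gives
$$|T''(0)|\le2p^4\Delta'/\tau^2. \tag{3}$$
Taking $T=\varphi$ and $\tau=1$ proves (b).

For (c), strong convexity of $\tilde h$ gives $\Delta\ge\epsilon\|z-x\|^2/(4R^2)$. Let $\tau^p=\min\{1,p!\,\epsilon/(8GR^p)\}$, and let $T$ be the Taylor polynomial of $\varphi$ at $0$ of degree $p-1$. On $[0,\tau]$,
$$|T-\varphi|\le G\tau^p\|z-x\|^p/p!\le\Delta/2.$$
Hence (3) applies with $\Delta'=2\Delta$. Since $T''(0)=\varphi''(0)$, the claim follows. ∎

We now define the cuts. Fix an anchor $y\in\mathcal Y$, two points $x,x'\in\mathcal Y$ and a factor $s>0$. For a constraint $h$, put
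$$g=\nabla h(x')-\nabla h(x),\qquad c=\langle g,x'-x\rangle,\qquad e=D_h(x,y)+D_h(x',y). \tag{4}$$
The *secant cut* is the affine function
$$\phi(v)=\ell_h(v;y)+s\langle g,v-y\rangle-\frac{Ks^2}2\,c-e. \tag{5}$$
It uses only the evaluations of $h$ at $y$, $x$ and $x'$. The next lemma shows that it is valid however large $s$ is.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Then $\phi\le h$ on $\mathcal Y$. Moreover,*
$$\|g\|^2\le L_hc,\qquad 0\le c\le4KD_h(x',x). \tag{6}$$

*Proof:* Let $E=D_h(\cdot,y)$. This function is convex and nonnegative, vanishes at $y$, and has the same second differences as $h$. For $\xi\in\mathcal Y$, write $\|u\|_\xi^2=\langle\nabla^2h(\xi)u,u\rangle$. By (2), every $v\in\mathcal Y$ satisfies
$$\|v-y\|_\xi^2\le2\|v-\xi\|_\xi^2+2\|y-\xi\|_\xi^2\le2KE(v)+4KE(\xi).$$
Let $\bar Q$ be the average of $\nabla^2h(\xi)$ over the segment $[x,x']$. Averaging the last inequality and using the convexity of $E$, we get
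$$\langle\bar Q(v-y),v-y\rangle\le2K\big(E(v)+e\big). \tag{7}$$
Since $g=\bar Q(x'-x)$, Young's inequality for the form $\bar Q$ yields
$$s\langle g,v-y\rangle\le\frac{Ks^2}2c+\frac1{2K}\langle\bar Q(v-y),v-y\rangle\le\frac{Ks^2}2c+E(v)+e.$$
This is $\phi(v)\le h(v)$.

The bounds $\|g\|^2\le L_hc$ and $c\ge0$ follow from $0\preceq\bar Q\preceq L_hI$. The upper bound on $c$ is (7) with anchor $y=x$ and $v=x'$. ∎

## 4. Stochastic secant cutting-plane method

The method minimizes over $\mathcal Y$ the penalty function
$$P(x)=F(x)+\rho V(x),\qquad\rho>0.$$
We describe it for a $\mu$-strongly convex $F$ with $\mu>0$. Convex objectives are treated in Section 5.2. The parameters are
$$L=L_f+\rho L_h,\qquad\beta=\frac{8L}m,\qquad J=\lfloor\log_2m\rfloor+1,\qquad N=2^J,$$
$$\theta=\frac1{16K^2J},\qquad\eta=\frac\theta{2J},\qquad\gamma=\frac\eta N,\qquad A=\frac1\gamma-N. \tag{8}$$
Thus $m<N\le2m$, $\eta\le1/32$ and $A\ge31N$. For $z\in\mathbb R^n$, let $\psi_z(v)=\frac\beta2\|v-z\|^2$.

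An epoch takes $N$ short steps towards the minimizer of $P+\psi_z$. The sampling follows a binary schedule. For $1\le r<N$, let $b_r$ be the largest power of two dividing $r$, so that $b_r\le m$. We call the integer interval $(r-b_r,r]$ *block $r$*. The blocks *active* at step $t$ are
$$\mathcal A_t=\{r\ge1:\ r<t\le r+b_r\}.$$
They partition $(0,t-1]$ according to the binary expansion of $t-1$. For example, $\mathcal A_8=\{4,6,7\}$. In particular, $|\mathcal A_t|\le J$.

**Algorithm 1: Epoch$(y,z)$**

1. Evaluate every constraint at $y$. Set $x_0=w_0=y$.
2. For $t=1:N$:
   - Let $\hat h_{t,j}$ be the maximum of $\ell_{h_j}(\cdot;y)$ and of the cuts $\phi_{r,j}$ with $r\in\mathcal A_t$ and $j\in\mathcal B_r$. Compute
   $$v_t=\arg\min_{v\in\mathcal Y}\ \ell_F(v;w_{t-1})+\psi_z(v)+\frac\rho m\sum_{j=1}^m[\hat h_{t,j}(v)]_+. \tag{9}$$
   - Set $x_t=x_{t-1}+\gamma(v_t-y)$ and $w_t=w_{t-1}+(v_t-w_{t-1})/(A+t)$.
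   - If $t<N$, draw a uniformly random set $\mathcal B_t\subseteq[1:m]$ of size $b_t$, independently of the past. For $j\in\mathcal B_t$, let $\phi_{t,j}$ be the cut (5) for $h_j$ with $x=x_{t-b_t}$, $x'=x_t$ and $s=\theta/(\gamma b_t)$.
3. Return $x_N$.

The points $x_t$ and $w_t$ are convex combinations of $y,v_1,\dots,v_t$, so they lie in $\mathcal Y$. Also $w_N=x_N$, because $A+N=1/\gamma$. Since $\sum_rb_r=NJ/2$, an epoch uses at most $m+NJ+N\le5mJ$ evaluations.

The amplification factor equals $s=2JN/b_t$. It compensates for the fact that the batch contains only a fraction $b_t/m$ of the constraints. For polyhedral $\mathcal Y$, subproblem (9) is a quadratic program built from at most $3m$ cuts.

We also need the usual full prox-linear step. For $x\in\mathcal Y$, and $\psi=\psi_z$ or $\psi=0$, let
$$\mathcal T_\psi(x)=\arg\min_{v\in\mathcal Y}\ \ell_F(v;x)+\psi(v)+\frac\rho m\sum_{j=1}^m[\ell_{h_j}(v;x)]_++\frac L2\|v-x\|^2.$$
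The function being minimized lies between $P+\psi$ and $P+\psi+\frac L2\|\cdot-x\|^2$. Therefore
$$(P+\psi)(\mathcal T_\psi(x))\le(P+\psi)(v)+\frac L2\|v-x\|^2\qquad\forall v\in\mathcal Y. \tag{10}$$

**Algorithm 2: Stochastic Secant Cutting-Plane method (SSCP)**

1. Set $q=1+\beta/\mu$, $\alpha=q^{-1/2}$, $M=\lceil(2/\eta)\ln(4mq^2)\rceil$ and $a_0=u_0=x^0$.
2. For $k=0:T-1$:
   - Set $z_k=(a_k+\alpha u_k)/(1+\alpha)$ and $y=\mathcal T_{\psi_{z_k}}(\Pi_{\mathcal Y}(z_k))$.
   - Repeat $M$ times: $y\leftarrow$ Epoch$(y,z_k)$.
   - Set $a_{k+1}=y$ and $u_{k+1}=(1-\alpha)u_k+\alpha z_k+(a_{k+1}-z_k)/\alpha$.
3. Return $\hat x=\mathcal T_0(a_T)$.

## 5. Convergence analysis of SSCP

We begin with a single epoch, conditionally on its inputs $y$ and $z$. It has finitely many outcomes, so all expectations below are finite. Write
$$d_t=v_t-y,\qquad S=\sum_{t=1}^N\|d_t\|^2.$$
The following lemma is the main step of the paper. It bounds any weighted sum of the true constraints by the same weighted sum of their models, with a quadratic error of order $L_h/m$.

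**Lemma 3.** *Let Assumptions 1 and 2 hold. Fix $\lambda\in[0,\rho]^m$, and let $H=\frac1m\sum_j\lambda_jh_j$ and $L_H=\rho L_h$. Then*
$$\mathbb E\,H(x_N)\le(1-\eta)H(y)+\gamma\,\mathbb E\Big[\sum_{t=1}^N\frac1m\sum_{j=1}^m\lambda_j\hat h_{t,j}(v_t)+\frac{L_H}N S\Big].$$

*Proof:* Let
$$\delta_{t,j}=\hat h_{t,j}(v_t)-\ell_{h_j}(v_t;y)\ge0,\qquad U_t=\frac1m\sum_j\lambda_j\delta_{t,j}.$$
Since $\ell_H(x_N;y)=(1-\eta)H(y)+\gamma\sum_t\ell_H(v_t;y)$, it suffices to prove
$$\mathbb E\,D_H(x_N,y)\le\gamma\,\mathbb E\Big[\sum_tU_t+\frac{L_H}NS\Big]. \tag{11}$$

For every $j$, sampled or not, let $g_{r,j},c_{r,j},e_{r,j}$ be the quantities (4) for $h_j$ with $x=x_{r-b_r}$ and $x'=x_r$. Define their weighted averages and the corresponding estimates:
$$(G_r,C_r,E_r)=\frac1m\sum_{j=1}^m\lambda_j(g_{r,j},c_{r,j},e_{r,j}),\qquad(\hat G_r,\hat C_r,\hat E_r)=\frac1{b_r}\sum_{j\in\mathcal B_r}\lambda_j(g_{r,j},c_{r,j},e_{r,j}).$$

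*Step 1: one quantity controls all time scales.* Put
$$Z_t=\frac{L_H\gamma^2}2\|d_t\|^2+\gamma\sum_{r\in\mathcal A_t}[\langle G_r,d_t\rangle]_+,\qquad Z=\sum_{t=1}^NZ_t.$$
For $0\le i\le i'\le N$, we have the identity
$$D_H(x_{i'},x_i)=\sum_{t=i+1}^{i'}\Big(D_H(x_t,x_{t-1})+\gamma\langle\nabla H(x_{t-1})-\nabla H(x_i),d_t\rangle\Big).$$
Suppose that $i=0$, or that $(i,i']$ is a block. For each $t\in(i,i']$, the interval $(i,t-1]$ is then a union of blocks active at $t$. Since $G_r=\nabla H(x_r)-\nabla H(x_{r-b_r})$, the gradient difference in the identity is the sum of the corresponding $G_r$. Hence
$$D_H(x_{i'},x_i)\le\sum_{t=i+1}^{i'}Z_t.$$
All the $Z_t$ are nonnegative. Blocks of equal length are disjoint, and there are $J$ lengths. Using (6), we conclude that, for every outcome,
$$D_H(x_N,y)\le Z,\qquad E_r\le2Z,\qquad\sum_rC_r\le4K\sum_rD_H(x_r,x_{r-b_r})\le4KJZ. \tag{12}$$

*Step 2: the cuts bound the terms of $Z$.* Let $r\in\mathcal A_t$ and $s=\theta/(\gamma b_r)$. For $j\in\mathcal B_r$ we have $\hat h_{t,j}\ge\phi_{r,j}$, so
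$$s\langle g_{r,j},d_t\rangle\le\delta_{t,j}+\frac{Ks^2}2c_{r,j}+e_{r,j}.$$
Multiply by $\gamma^2\lambda_j/\theta$ and sum over $j\in\mathcal B_r$. Because every $\delta_{t,j}$ is nonnegative, $\sum_{j\in\mathcal B_r}\lambda_j\delta_{t,j}\le mU_t$. Thus
$$\gamma\langle\hat G_r,d_t\rangle\le\frac{\gamma^2m}\theta U_t+\frac{K\theta}{2b_r}\hat C_r+\frac{\gamma^2b_r}\theta\hat E_r. \tag{13}$$
The direction $d_t$ depends on $\mathcal B_r$, so we bound the sampling error by Young's inequality:
$$\gamma\langle G_r-\hat G_r,d_t\rangle\le\frac{K\theta}{2L_H}\|G_r-\hat G_r\|^2+\frac{\gamma^2L_H}{2K\theta}\|d_t\|^2. \tag{14}$$

The batch $\mathcal B_r$ is drawn after $x_0,\dots,x_r$ are fixed. Given that history, the three estimates are unbiased. By (6), the conditional variance of $\hat G_r$ is at most
$$\frac1{b_rm}\sum_j\lambda_j^2\|g_{r,j}\|^2\le\frac{L_H}{b_r}C_r.$$
The right sides of (13) and (14) are nonnegative, so their sum bounds $\gamma[\langle G_r,d_t\rangle]_+$. Taking expectations gives
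$$\gamma\,\mathbb E[\langle G_r,d_t\rangle]_+\le\mathbb E\Big[\frac{K\theta}{b_r}C_r+\frac{\gamma^2b_r}\theta E_r+\frac{\gamma^2}\theta\Big(mU_t+\frac{L_H}{2K}\|d_t\|^2\Big)\Big]. \tag{15}$$

*Step 3: summation.* Block $r$ is active at exactly $b_r$ steps, and at most $J$ blocks are active at any step. Also $\sum_rb_r^2\le N^2/2$. Summing (15) and applying (12), we obtain
$$\mathbb EZ\le\Big(4K^2J\theta+\frac{\eta^2}\theta\Big)\mathbb EZ+\mathbb E\Big[\frac{L_H\gamma^2}2S+\frac{J\gamma^2}\theta\Big(m\sum_tU_t+\frac{L_H}{2K}S\Big)\Big].$$
By (8), the coefficient of $\mathbb EZ$ on the right is at most $1/2$, and $J\gamma/\theta=1/(2N)$. Therefore
$$\mathbb EZ\le\gamma\,\mathbb E\Big[\frac mN\sum_tU_t+\Big(\eta+\frac1{2K}\Big)\frac{L_H}NS\Big].$$
Since $m<N$ and $\eta+1/(2K)\le1$, this and (12) prove (11). ∎

Next we show that the epochs converge linearly to the proximal point
$$\pi(z)=\arg\min_{v\in\mathcal Y}\ P(v)+\psi_z(v).$$

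**Lemma 4.** *Let Assumptions 1 and 2 hold. Conditionally on $a_k$ and $u_k$,*
$$\mathbb E\|a_{k+1}-\pi(z_k)\|^2\le\frac{\alpha^4}{32}\|z_k-\pi(z_k)\|^2.$$

*Proof:* Write $z=z_k$, $\pi=\pi(z)$, $\Phi=P+\psi_z$ and $\Phi^*=\Phi(\pi)$. The function $\Phi$ is the maximum over $\lambda\in[0,\rho]^m$ of
$$\mathcal L=F+\psi_z+\frac1m\sum_j\lambda_jh_j.$$
By the minimax theorem, we can fix $\lambda$, depending only on $z$, such that $\pi$ minimizes $\mathcal L$ over $\mathcal Y$ and $\mathcal L(\pi)=\Phi^*$. Then
$$\frac\beta2\|v-\pi\|^2\le\mathcal L(v)-\Phi^*\le\Phi(v)-\Phi^*\qquad\forall v\in\mathcal Y. \tag{16}$$

Consider one epoch with anchor $y$. Smoothness of $F$ gives
$$(A+t)F(w_t)\le(A+t-1)F(w_{t-1})+\ell_F(v_t;w_{t-1})+\frac{L_f}{2A}\|v_t-w_{t-1}\|^2.$$
Since $w_t-y=(A+t)^{-1}\sum_{i\le t}d_i$, we have $\|w_t-y\|^2\le S/N$. Consequently $\sum_t\|v_t-w_{t-1}\|^2\le4S$. Summing over $t$ and multiplying by $\gamma$, we get
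$$F(x_N)\le(1-\eta)F(y)+\gamma\sum_t\ell_F(v_t;w_{t-1})+\frac{\gamma L_f}NS. \tag{17}$$
By convexity,
$$\psi_z(x_N)\le(1-\eta)\psi_z(y)+\gamma\sum_t\psi_z(v_t). \tag{18}$$

The objective in (9) is $\beta$-strongly convex and, by Lemma 2, lies below $\Phi$. Its value at $v_t$ is therefore at most $\Phi^*-\frac\beta2\|v_t-\pi\|^2$. Add (17), (18) and the inequality of Lemma 3, and use $\lambda_j\hat h_{t,j}\le\rho[\hat h_{t,j}]_+$. The result is
$$\mathbb E\,\mathcal L(x_N)-\Phi^*\le(1-\eta)(\mathcal L(y)-\Phi^*)+\gamma\sum_t\mathbb E\Big[\frac LN\|v_t-y\|^2-\frac\beta2\|v_t-\pi\|^2\Big].$$
Since $L/N\le\beta/8$, each bracket is at most $\frac\beta4\|y-\pi\|^2$. By (16), this is at most $\frac12(\mathcal L(y)-\Phi^*)$. Hence each epoch multiplies the expectation of $\mathcal L-\Phi^*$ by at most $1-\eta/2$.

By (10) and nonexpansiveness of $\Pi_{\mathcal Y}$, the first anchor satisfies $\mathcal L(y)-\Phi^*\le\frac L2\|z-\pi\|^2$. After $M$ epochs, (16) gives
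$$\mathbb E\|a_{k+1}-\pi\|^2\le\frac L\beta e^{-\eta M/2}\|z-\pi\|^2\le\frac1{32q^2}\|z-\pi\|^2.$$
This is the claim, because $q^{-2}=\alpha^4$. ∎

### 5.1. Convergence rates when the objective is strongly convex

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $F$ be $\mu$-strongly convex, and let $\rho>0$. Let $\bar x$ minimize $P$ over $\mathcal Y$, and let $\|x^0-\bar x\|\le R$. Then SSCP satisfies*
$$\mathbb E\,P(\hat x)-P(\bar x)\le qLR^2\exp\Big(-\frac T{2\sqrt q}\Big).$$
*In particular, this error is at most $\epsilon$ after*
$$\mathcal O\Big(K^2\Big(m+\sqrt{\frac{mL}\mu}\Big)\log^3(2m)\,\log(2mq)\,\log\Big(2+\frac{qLR^2}\epsilon\Big)\Big)$$
*evaluations.*

*Proof:* Consider the Moreau envelope $f(z)=\min_{v\in\mathcal Y}\{P(v)+\psi_z(v)\}-P(\bar x)$. Its gradient $\beta(z-\pi(z))$ is $\beta$-Lipschitz. It is strongly convex with modulus $\mu\beta/(\mu+\beta)=\alpha^2\beta$, and it attains its minimum $0$ at $\bar x$. Let
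$$W_k=f(a_k)+\frac{\alpha^2\beta}2\|u_k-\bar x\|^2.$$

Let $a'$ and $u'$ be the updates obtained with $\pi(z_k)$ in place of $a_{k+1}$. They form a step of Nesterov's method [12] on $f$. With $g=\nabla f(z_k)$, smoothness and strong convexity give
$$f(a')\le(1-\alpha)\big(f(a_k)+\langle g,z_k-a_k\rangle\big)+\alpha\langle g,z_k-\bar x\rangle-\frac{\alpha^3\beta}2\|z_k-\bar x\|^2-\frac{\|g\|^2}{2\beta}.$$
Expanding the square and using its convexity gives
$$\frac{\alpha^2\beta}2\|u'-\bar x\|^2\le\frac{\alpha^2\beta}2\big((1-\alpha)\|u_k-\bar x\|^2+\alpha\|z_k-\bar x\|^2\big)-\alpha\langle g,(1-\alpha)u_k+\alpha z_k-\bar x\rangle+\frac{\|g\|^2}{2\beta}.$$
When we add the two, the inner products cancel by the definition of $z_k$. So the potential at $(a',u')$ is at most $(1-\alpha)W_k$.

The actual updates are $a'+\xi$ and $u'+\xi/\alpha$, where $\xi=a_{k+1}-\pi(z_k)$. The function $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz, because $\|\nabla f\|^2\le2\beta f$. Therefore
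$$\sqrt{W_{k+1}}\le\sqrt{(1-\alpha)W_k}+\sqrt\beta\,\|\xi\|.$$
Moreover,
$$\|z_k-\pi(z_k)\|^2\le\|z_k-\bar x\|^2\le\max\{\|a_k-\bar x\|^2,\|u_k-\bar x\|^2\}\le\frac{2W_k}{\alpha^2\beta}.$$
Lemma 4 then gives $\beta\,\mathbb E\|\xi\|^2\le\alpha^2\,\mathbb EW_k/16$. By Minkowski's inequality,
$$\sqrt{\mathbb EW_{k+1}}\le(1-\alpha/4)\sqrt{\mathbb EW_k}.$$
Since $W_0\le\beta R^2$, we get $\mathbb E\|a_T-\bar x\|^2\le2qR^2e^{-\alpha T/2}$. The error bound follows from (10).

Finally, the method uses $\mathcal O(TMmJ)$ evaluations, where $M=\mathcal O(K^2J^2\log(2mq))$ and $m\sqrt q\le m+\sqrt{8mL/\mu}$. ∎

To return to problem (1), let Assumption 3 hold and choose $\rho\ge2\max\{1,\|\lambda^*\|_\infty\}$. Then $F(x)-F^*\ge-\frac\rho2V(x)$ on $\mathcal Y$. Consequently $x^*$ minimizes $P$, and
$$\max\{|F(x)-F^*|,\ V(x)\}\le P(x)-P(x^*)\qquad\forall x\in\mathcal Y. \tag{19}$$

**Corollary 1.** *Let Assumptions 1–3 hold, let $F$ be $\mu$-strongly convex, and let $\rho\ge2\max\{1,\|\lambda^*\|_\infty\}$. Then SSCP finds a stochastic $\epsilon$-solution after*
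$$\tilde{\mathcal O}\Big(K^2\Big(m+\sqrt{\frac{m(L_f+\rho L_h)}\mu}\Big)\Big)$$
*evaluations, with a single logarithmic factor in $1/\epsilon$. The same bound suffices to obtain $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ and $\mathbb E\max_j[h_j(\hat x)]_+\le\epsilon$.*

*Proof:* Combine Theorem 1 with (19). For the last statement, use $\frac\mu2\|x-x^*\|^2\le P(x)-P(x^*)$ and $\max_j[h_j]_+\le mV$. These change only the argument of the last logarithm. ∎

### 5.2. Convergence rates when the objective is convex

**Corollary 2.** *Let Assumptions 1–3 hold, let $\|x^0-x^*\|\le R$, and let $\rho\ge2\max\{1,\|\lambda^*\|_\infty\}$. Then a stochastic $\epsilon$-solution can be found with*
$$\tilde{\mathcal O}\Big(K^2\Big(m+R\sqrt{\frac{m(L_f+\rho L_h)}\epsilon}\Big)\Big)$$
*evaluations.*

*Proof:* Add $\frac\mu2\|x-x^0\|^2$ to $F$, with $\mu=\epsilon/R^2$. Since $x^*$ minimizes $P$, the new penalty function has its minimizer within distance $R$ of $x^0$, and its minimum is at most $P(x^*)+\epsilon/2$. Apply Theorem 1 with accuracy $\epsilon/2$, and then (19). ∎

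If only a few constraints are active, $\|\lambda^*\|_\infty$ can be of order $m$. In that case these two corollaries give the same order as the full-batch method [20]. The next result does not depend on multipliers at all. It gives up only the lower estimate $F(x)\ge F^*-\epsilon$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal Y$ have diameter at most $R$. For any $\epsilon>0$ and $\delta\in(0,1)$, one can compute $x\in\mathcal Y$ such that, with probability at least $1-\delta$,*
$$F(x)\le F^*+\epsilon\quad\text{and}\quad V(x)\le\epsilon,$$
*using*
$$\tilde{\mathcal O}\Big(K^2\Big(m+R\sqrt{\frac{m(L_f+L_h)}\epsilon}\Big)\Big)$$
*evaluations. The hidden logarithms involve only $m$, $1/\delta$, $(L_f+L_h)R^2/\epsilon$ and $R\|\nabla F(x^0)\|/\epsilon$.*

*Proof:* The number $\Omega=\epsilon+R\|\nabla F(x^0)\|+L_fR^2$ bounds $|F-F^*|$ on $\mathcal Y$. Put $\delta'=\delta/(2+\lceil\log_2(2\Omega/\epsilon)\rceil)$.

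For $\omega\in[0,1]$, apply Theorem 1 with $\rho=1$, objective $\omega F+\frac\epsilon{4R^2}\|x-x^0\|^2$ and accuracy $\delta'\epsilon/4$. By Markov's inequality and comparison with $x^*$, the output $x_\omega$ satisfies
$$\omega(F(x_\omega)-F^*)+V(x_\omega)\le\epsilon/2 \tag{20}$$
with probability at least $1-\delta'$. We make at most $\delta/\delta'$ such calls, and we work on the event that all of them succeed. After each call we compute $V(x_\omega)$ with $m$ evaluations.

If $V(x_\omega)\le\epsilon$ for $\omega=1$, return that point. Otherwise, note that $V(x_\omega)\le\epsilon/2$ for $\omega=0$. Bisection then finds $\omega<\omega'$ with
$$V(x_\omega)\le\epsilon<V(x_{\omega'}),\qquad\omega'-\omega\le\frac\epsilon{2\Omega}.$$
By (20), both points satisfy $\omega'(F-F^*)+V\le\epsilon$. Choose $\tau\in[0,1]$ with $\tau V(x_\omega)+(1-\tau)V(x_{\omega'})=\epsilon$, and return $x=\tau x_\omega+(1-\tau)x_{\omega'}$. Convexity gives $V(x)\le\epsilon$ and $\omega'(F(x)-F^*)\le0$. Since $\omega'>0$, the proof is complete. ∎

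We can now replace Assumption 2 by ordinary bounds on derivatives. The algorithm still uses only values and gradients.

**Corollary 3.** *Let Assumption 1 hold, and let $\mathcal Y$ have diameter at most $R$. Suppose every $h_j$ satisfies the derivative bound of Lemma 1(c) for some $p\ge3$. Then Theorem 2 holds with $K^2$ replaced by*
$$p^8\Big(1+\frac{GR^p}{p!\,\epsilon}\Big)^{4/p}.$$
*If that bound holds for all $p\ge3$ with $G=G_0\,p!/r^p$, then $K^2$ may be replaced by $(1+R/r)^4\log^8(2+G_0/\epsilon)$.*

*Proof:* The functions of Lemma 1(c) satisfy $h_j-\epsilon/2\le\tilde h_j\le h_j$ on $\mathcal Y$, and their smoothness constant is $L_h+\epsilon/R^2$. They define a relaxation of (1), whose optimal value is at most $F^*$. Apply Theorem 2 to this relaxation with accuracy $\epsilon/2$. For the second statement, take $p=3+\lceil\ln(1+G_0/\epsilon)\rceil$. ∎

## 6. Lower complexity bound

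We now show that Theorem 2 is optimal, up to logarithmic factors, for QCQPs and hence for polynomial constraints of any fixed degree $p\ge2$. We first treat one quadratic. The key property, used in [2], is that a matrix-vector query to a Wishart matrix leaves an independent Wishart matrix unexplored.

**Lemma 5.** *Let $B\in\mathbb R^{d\times(d+1)}$ have independent standard Gaussian entries. Put $W=B^\top B$ and $\varphi(\xi)=(1,\xi)^\top W(1,\xi)$ for $\xi\in\mathbb R^d$. Suppose a deterministic algorithm makes $k$ adaptive products with $W$, where $k+1\le d/200$. Then its output $\xi$ satisfies $\mathbb P(\varphi(\xi)\le1/5)\le1/5$.*

*Proof:* Add the query $(1,\xi)$, so that the answers determine $\varphi(\xi)$. We may assume that there are exactly $k+1$ queries and that they are orthonormal. Let $B$ have $\nu$ rows, where we compare $\nu=d$ with $\nu=d+2$.

In an orthonormal basis beginning with the first query,
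$$W=\begin{pmatrix}s&\sqrt s\,g^\top\\ \sqrt s\,g&gg^\top+W'\end{pmatrix}.$$
Here $s\sim\chi^2_\nu$, the vector $g$ is standard Gaussian, $W'$ is Wishart with $\nu-1$ degrees of freedom, and the three are independent. To see this, split the other columns of $B$ into their components along and orthogonal to the first column.

The law of $W'$ is rotation invariant, so the argument repeats for the next adaptive query. Thus the answers are a function, the same for both values of $\nu$, of independent variables $s_i\sim\chi^2_{\nu-i+1}$, $i=1:k+1$, and independent standard Gaussian vectors.

The density of $\chi^2_{a+2}$ relative to $\chi^2_a$ is $s/a$, whose second moment is $1+2/a$. By the Cauchy–Schwarz inequality, the total variation distance between the two laws of the answers is at most
$$\frac12\Big(\prod_{i=1}^{k+1}\Big(1+\frac2{d-i+1}\Big)-1\Big)^{1/2}\le\frac12\sqrt{e^{4(k+1)/d}-1}\le\frac1{10}.$$

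For $\nu=d+2$, the minimum of $\varphi$ is the squared distance from the first column of $B$ to the span of the other $d$ columns. It has law $\chi^2_2$, so it is at most $1/5$ with probability at most $1/10$. Adding the total variation bound proves the claim for $\nu=d$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $m\ge1$ and $L_h,R,\epsilon>0$. Consider the feasible problems (1), in arbitrary dimension, in which $F=0$, $\mathcal Y$ is a Euclidean ball of diameter $R$, and the $h_j$ are convex quadratics with $\nabla^2h_j\preceq L_hI$. Any randomized algorithm that achieves $V(x)\le\epsilon$ with probability at least $9/10$ on each of these problems makes, in the worst case, at least*
$$c\Big(m+R\sqrt{\frac{mL_h}\epsilon}\Big)$$
*evaluations.*

*Proof:* Let $\mathcal Y$ be the ball of radius $R_0=R/2$ centered at the origin. Let $X$ be the fraction of constraints with $h_j(x)\ge8\epsilon$ at the output. It suffices to give a distribution of problems for which $\mathbb EX\ge1/4$. Indeed, this implies $\mathbb P(V(x)>\epsilon)\ge\mathbb P(X>1/8)\ge1/7$.

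First take
$$h_j(x)=8\epsilon\big(1-\sigma_j\sqrt m\,x_j/R_0\big),$$
with independent uniform signs $\sigma_j$. The point $R_0\sigma/\sqrt m$ is feasible. After at most $m/2$ evaluations, at least half of the signs are unseen. For each unseen sign, $h_j(x)\ge8\epsilon$ with probability at least $1/2$. Hence $\mathbb EX\ge1/4$, and more than $m/2$ evaluations are necessary.

For the second term, take $W$ and $\varphi$ from Lemma 5. The kernel of $B$ is a uniformly random line, and $\mathbb E\|B\|=\mathcal O(\sqrt d)$ [16]. So there is an absolute constant $C$ such that the following event has probability at least $9/10$:
$$\|W\|\le Cd,\quad\text{and }\varphi\text{ has a zero of squared norm at most }Cd.$$
Conditionally on this event, the probability in Lemma 5 is at most $1/4$.

Draw $\varphi_1,\dots,\varphi_m$ independently from this conditional law. Split $x$ into $m$ blocks $x^{(j)}\in\mathbb R^d$, and set
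$$h_j(x)=40\epsilon\,\varphi_j\big(\sqrt{Cmd}\;x^{(j)}/R_0\big),\qquad d=\Big\lfloor R_0\sqrt{L_h/(80C^2m\epsilon)}\Big\rfloor.$$
This problem is feasible, and $\|\nabla^2h_j\|\le80\epsilon C^2md^2/R_0^2\le L_h$. One evaluation of $h_j$ is determined by one product with its Wishart matrix.

If $d<400$, the first construction already proves the theorem. Otherwise let $k=\lfloor d/400\rfloor$, and suppose the algorithm makes at most $mk/2$ evaluations. Then at least half of the constraints are evaluated at most $k$ times.

Fix $j$. Condition on the other constraints and on the algorithm's random choices, and stop the algorithm if it requests a $(k+1)$st evaluation of $h_j$. Lemma 5 shows that
$$\mathbb P\big(h_j\text{ is evaluated at most }k\text{ times and }h_j(x)\le8\epsilon\big)\le1/4.$$
Averaging over $j$ gives $\mathbb EX\ge1/2-1/4=1/4$. Hence more than $mk/2$ evaluations are necessary, which proves the bound. ∎

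These problems satisfy Assumption 3 with $\lambda^*=0$. By Markov's inequality, the lower bound also applies to stochastic $\epsilon$-solutions. So Corollary 2 is near-optimal as well, when $K$ and $\rho$ are bounded and $L_f\le L_h$.

## 7. Conclusions

For convex programs with $m$ quadratic or bounded-degree polynomial constraints, the number of evaluations needed to reach objective error and average violation $\epsilon$ is $\tilde\Theta(m+\sqrt{m/\epsilon})$. This is the complexity of an unconstrained smooth finite sum. It is attained by uniformly sampled secant cuts together with occasional full passes, and the same method converges linearly for strongly convex objectives. The upper bound extends to analytic constraints, and it loses only an arbitrarily small power of $\epsilon$ for constraints with bounded derivatives of every order.

The results have two limits. We do not claim this rate for constraints that merely have Lipschitz gradients, since Corollary 3 is useful only for large $p$. We have also neither optimized the arithmetic cost of the subproblems (9) nor tested the method numerically.
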